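# Efficient Parameter Estimation for the Generalized Mixed Fractional Stochastic Heat Equation from Any Number of Times and Sites

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a heat equation driven by a finite sum of time-independent fractional noises and observed at $n$ equally spaced times and $N$ equally spaced sites. We show that the maximum likelihood estimator of all the Hurst indices and variances is strongly consistent, asymptotically normal and asymptotically minimax whenever $nN\to\infty$. The indices may be any distinct numbers in $(0,1)$, and a single time or a single site is enough. We find the optimal rate for every parameter. It is $(nN)^{-1/2}$ for the smallest index, and the other rates are governed by $\min(n,\sqrt N)$.

**Keywords:** Stochastic heat equation; Generalized mixed fractional Brownian motion; Maximum likelihood; Fisher information; Optimal rate.

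**AMS Subject Classification (2020):** 60G22, 60H15, 62F12.

## 1 Introduction

A linear combination of independent fractional Brownian motions is called a generalized mixed fractional Brownian motion (cf. Mishura and Zili (2018)). Inference for the heat equation with one time-independent fractional noise is developed in Avetisian and Ralchenko (2020, 2021). The sum of a fractional noise and a white noise is treated in Avetisian and Ralchenko (2023). For two fractional noises, Prakasa Rao (2025, Theorem 3.1) estimates one Hurst index, the other being known, from three fixed times and $N\to\infty$ sites. These papers use moment estimators. Their central limit theorems have the rate $N^{-1/2}$, and the proofs need indices below $3/4$. Dense spatial sampling with time-independent white noise is studied in Cialenco and Kim (2022).

For a directly observed mixture, moment estimators are given in Ralchenko and Yakovliev (2024). Efficient estimators, for indices above $1/2$ and a common scale, are given in Al-Harby and Mliki (2026). The latter rest on the likelihood theory of stationary Gaussian sequences in Dahlhaus (1989) and Lieberman, Rosemarin and Rousseau (2012). The case of one observation time below also belongs to that theory. The case of a growing number of times does not, since the solution is nonstationary and analytic in time.

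The equation considered here is
$$\Big(\frac{\partial u}{\partial t}-\frac12\frac{\partial^2u}{\partial x^2}\Big)(t,x)=\sum_{j=1}^m\sigma_j\dot W^{H_j}_x,\qquad u(0,x)=0,\qquad t>0,\ x\in\mathbb R, \tag{1.1}$$
where $0<H_1<\dots<H_m<1$ and $\sigma_j>0$. All the parameters, including $m$, are unknown. We observe $u(t_j,k\delta)$ for $1\le j\le n$ and $1\le k\le N$, with $\delta>0$ fixed, under one of two schemes.

- **Scheme (A).** The number $n\ge1$ and the times $0<t_1<\dots<t_n$ are arbitrary but fixed, and $N\to\infty$.
- **Scheme (B).** We have $t_j=jt_1$ with $t_1$ fixed, and $nN\to\infty$ in any manner.

Put
$$M=nN,\qquad \Lambda=\min(n,\sqrt N),\qquad D=M/\Lambda. \tag{1.2}$$
Our main result is Theorem 3.1. It shows that maximum likelihood is asymptotically efficient in both schemes. The optimal rate for $H_j$ is
$$(nN)^{-1/2}\,\Lambda^{\min\{2(H_j-H_1),\,1/2\}},$$
with a further factor $(1+\log\Lambda)^{-3/2}$ when $H_j-H_1=1/4$. Scheme (A) contains the setting of Prakasa Rao (2025). In scheme (B), every index is estimated faster than $N^{-1/2}$ when $n/\sqrt N\to\infty$, and the smallest one is as soon as $n\to\infty$. We know of no earlier result for this model that estimates two unknown indices, lets $n$ grow, or proves optimality.

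The main work is to show that the grid resolves the spatial frequencies up to order $\Lambda$, with about $D$ degrees of freedom per unit of frequency. The use of several times to separate aliased frequencies comes from dynamical sampling (Lu and Vetterli (2009), Aldroubi, Davis and Krishtal (2013)). Inequality (2.7) is a transcendence measure of the kind studied by Coman and Poletsky (2003) for another curve. The role of the gap $1/4$ in mixtures is known from Cheridito (2001) and van Zanten (2007). The likelihood argument in Section 3 follows the classical method of Ibragimov and Has'minskii (1981).

## 2 Preliminaries

Let $W^{H_1},\dots,W^{H_m}$ be independent two-sided fractional Brownian motions, and let $G(t,x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. The solution of (1.1) is the centered Gaussian field
$$u(t,x)=\sum_{j=1}^m\sigma_j\int_0^t\int_{\mathbb R}G(t-s,x-y)\,dW^{H_j}_y\,ds .$$

Let $\Theta_m$ be the open convex set of admissible vectors $\theta=(H_1,\dots,H_m,\sigma_1^2,\dots,\sigma_m^2)$. Let $\Theta$ be a union of compact convex subsets of $\Theta_m$, one for each of finitely many values of $m$. This restriction is removed in Remark 3.1. Put $\operatorname{dist}(\theta,\theta')=|\theta-\theta'|$ if the two vectors have the same $m$, and $\operatorname{dist}(\theta,\theta')=1$ otherwise.

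Positive constants $c,C$ may change from line to line. They may depend on $\Theta,\delta,t_1$ and, in scheme (A), on the fixed times. Unless otherwise stated, they do not depend on $\theta\in\Theta$ or on the size of the grid. We write $a\asymp a'$ for $ca\le a'\le Ca$.

The noise $\dot W^H$ has spectral density $(2\pi)^{-1}\Gamma(2H+1)\sin(\pi H)|\xi|^{1-2H}$. Rescaling the frequency by $\sqrt{2/t_1}$, we get
$$E[u(t_j,k\delta)u(t_{j'},k'\delta)]=\int_{\mathbb R}e^{i(k-k')b\xi}\phi_j(\xi)\phi_{j'}(\xi)g_\theta(\xi)\,d\xi, \tag{2.1}$$
where
$$b=\delta\sqrt{2/t_1},\qquad \phi_j(\xi)=\frac{1-e^{-t_j\xi^2/t_1}}{\xi^2},\qquad g_\theta(\xi)=\sum_{j=1}^m\sigma_j^2\gamma(H_j)|\xi|^{1-2H_j},$$
and $\gamma(H)=\pi^{-1}2^{-H}t_1^{1+H}\Gamma(2H+1)\sin(\pi H)$. The weight $\omega=\phi_1^2g_\theta$ satisfies
$$\omega(\xi)\asymp|\xi|^{1-2H_m}(1+|\xi|)^{2H_m-2H_1-4}. \tag{2.2}$$
Put $p=2\pi/b$ and $\ell(\xi)=1+|\log|\xi||$. Write $[f](\lambda)=\sum_{l\in\mathbb Z}f(\lambda+lp)$ for the periodization of $f$.

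Let $\mathcal P$ be the complex span of the functions $(\phi_j/\phi_1)e^{ikb\xi}$, $1\le j\le n$, $0\le k<N$, with the inner product and norm of $L^2(\omega)$. In scheme (B), it consists of the functions
$$v(\xi)=\sum_{j=0}^{n-1}e^{-j\xi^2}q_j(\xi),\qquad q_j(\xi)=\sum_{k=0}^{N-1}c_{jk}e^{ikb\xi}. \tag{2.3}$$
For a linear combination $v$ of given functions, $|v|_*$ denotes the Euclidean norm of its coefficients.

For a real even function $f$, define the operator $T(f)$ on $\mathcal P$ by $\langle T(f)v,v\rangle=\int f|v|^2\omega$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. For an orthonormal basis $(v_i)$ of $\mathcal P$, let
$$\kappa(\xi)=\omega(\xi)\sum_i|v_i(\xi)|^2=\omega(\xi)\max_{\|v\|=1}|v(\xi)|^2 .$$
Bessel's inequality gives
$$\|T(f)\|_2^2\le\int f^2\kappa. \tag{2.4}$$
We begin with upper bounds.

**Theorem 2.1** The following properties hold.

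(i) The covariance matrix $\Sigma_\theta$ of the observations is nonsingular, and $\sup_{\mathbb R}|v|\le CM^C\|v\|$ for $v\in\mathcal P$.

(ii) For large $M$, we have $\|T(\ell^je^{\ell/\log M})\|\le C\log^jM$, $j=1,2$.

(iii) In scheme (A), $\kappa\le CN\omega$. In scheme (B),
$$\kappa(\xi)\le CD\,\frac{\omega(\xi)}{\omega(\max(|\xi|,1/D))}\qquad(|\xi|\le\Lambda), \tag{2.5}$$
$$\int_{|\xi|>X}\kappa\le CM\Lambda^2/X^2\qquad(X\ge\Lambda). \tag{2.6}$$

**Proof:** Consider first scheme (A), and write $v=\sum_j(\phi_j/\phi_1)q_j$ with trigonometric polynomials $q_j$. A nontrivial real sum $\sum_{j=1}^na_j(1-e^{-t_js})$ has at most $n$ real zeros, and one of them is $s=0$. Hence the matrix $(\phi_j(\lambda+lp))_{j,l=1}^n$ is invertible for $0\le\lambda\le p$. By continuity,
$$\sum_j|q_j(\lambda)|^2\le C\sum_{l=1}^n|v(\lambda+lp)|^2 .$$
Integration gives $|v|_*\le C\|v\|$, so $\Sigma_\theta$ is nonsingular. The ratios $\phi_j/\phi_1$ are bounded, so $|v|^2\le CN\|v\|^2$. This proves (i) and (iii). Scheme (B) takes three steps.

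*Step 1: the coefficients.* We show that, for a constant $C_0\ge1$, the coefficients in (2.3) satisfy
$$|v|_*\le e^{C_0n\Lambda^2}\|v\|. \tag{2.7}$$
This implies that $\Sigma_\theta$ is nonsingular. We use a consequence of Lagrange's formula. If $d$ nodes in the unit disc have mutual distances at least $a$, then each coefficient of a polynomial of degree less than $d$ is at most $d(2/a)^{d-1}$ times its largest modulus at the nodes.

Suppose $n^2\le N$. For $\lambda\in[0,p]$, the nodes $e^{-(\lambda+lp)^2}$, $1\le l\le n$, have mutual distances at least $e^{-Cn^2}$. Hence $|q_j(\lambda)|\le e^{Cn^3}\max_l|v(\lambda+lp)|$. Since $\omega\ge cn^{-5}$ on $[p,(n+1)p]$, Parseval's identity gives (2.7).

Suppose $N<n^2$. For $\varphi\in[0,2\pi]$, put $\zeta_l=e^{i\pi/4}\sqrt{\varphi+2\pi l}$, $1\le l\le N$. Then $e^{-\zeta_l^2}=e^{-i\varphi}$ for every $l$. The nodes $e^{ib\zeta_l}$ lie in the unit disc, and their moduli differ by at least $e^{-C\sqrt N}$. Therefore
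$$\Big|\sum_jc_{jk}e^{-ij\varphi}\Big|\le e^{CN^{3/2}}\max_l|v(\zeta_l)| .$$
Let $X=4\sqrt N$ and $S(Y)=\max_{|\zeta|\le Y}|v(\zeta)|$. Since $N^{3/2}\le M$, the last bound and (2.3) give
$$|v|_*\le e^{CM}S(X),\qquad S(4X)\le e^{CM}|v|_* .$$
The primitive $\int_{2X}^\zeta v$ is bounded by $CX^3\|v\|$ on $[2X,3X]$ and by $6XS(4X)$ on $|\zeta|\le4X$. Apply the two-constants theorem in this disc, slit along $[2X,3X]$, to bound the primitive on $|\zeta|\le3X/2$. Cauchy's estimate then gives
$$S(X)\le CX^2\|v\|^\mu S(4X)^{1-\mu}$$
with an absolute constant $\mu\in(0,1)$. Thus $|v|_*^\mu\le e^{CM}\|v\|^\mu$, which is (2.7).

*Step 2: bounded frequencies.* Let $\|v\|=1$, $X\ge\Lambda$ and $D_X=nX+N$. By (2.3) and (2.7), $|v|\le e^{CXD_X}$ on $|\zeta|\le4X$. Put
$$\Omega(\zeta)=|\zeta|^{1-2H_m}|\zeta+i|^{2H_m-2H_1-4}.$$
Then $\Omega\asymp\omega$ on $\mathbb R$. In the upper half of the disc, $\log\Omega$ is the harmonic extension of its boundary values.

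Take $\zeta=x'+iy$ with $|x'|\le2X$ and $0<y\le1/D_X$. The harmonic measure of the half-disc from $\zeta$ gives mass at most $Cy/X$ to the arc, and has density at most $1/(\pi y)$ on the diameter. Using the subharmonicity of $\log|v|$, and $\log a\le a$ on the diameter, we get
$$\log\big(y|v(\zeta)|^2\Omega(\zeta)\big)\le CyD_X+\frac1\pi\int_{\mathbb R}|v|^2\Omega\le C .$$
The reflected bound holds in the lower half-plane.

For real $|x|\le X$, average $\log|v|^2$ over the circle $|\zeta-x|=1/D_X$. On this circle the mean of $\log|y|$ is $-\log(2D_X)$, and the mean of $\log|\zeta|$ is $\log\max(|x|,1/D_X)$. Hence
$$|v(x)|^2\le CD_X/\omega(\max(|x|,1/D_X)),\qquad |x|\le X. \tag{2.8}$$
Since $D_\Lambda\asymp D$, this proves (2.5).

*Step 3: large frequencies.* Put $X_0^2=2C_0n\Lambda^2$ and let $\|v\|=1$. For $j_0\ge1$ and $|\xi|\ge1$,
$$\Big|\sum_{j\ge j_0}e^{-j\xi^2}q_j\Big|^2\le2e^{-2j_0\xi^2}\sum_j|q_j|^2. \tag{2.9}$$
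By (2.7), the periodic function $\sum_j|q_j|^2$ has mean at most $e^{X_0^2}$ and maximum at most $Ne^{X_0^2}$. For $Y\ge X_0$, it follows from (2.9) and (2.2) that
$$\int_{|\xi|>Y}|v-q_0|^2\omega\le Ce^{-Y^2},\qquad \int_{|\xi|>Y}|q_0|^2\omega\asymp|q_0|_*^2\,Y^{-2-2H_1}.$$
Taking $Y=X_0$ gives $|q_0|_*^2\le CX_0^{2+2H_1}$. Consequently
$$\int_{|\xi|>Y}|v|^2\omega\le CX_0^2/Y^2\qquad(Y\ge X_0), \tag{2.10}$$
and $|v(\xi)|^2\le CNX_0^4$ for $|\xi|\ge X_0$. Together with (2.8) for $X=X_0$, this proves (i).

Now let $X\ge\Lambda$ and $j_0=\lceil X_0^2/X^2\rceil$. Consider the subspace on which $q_j=0$ for all $j<j_0$. By (2.9), its unit vectors satisfy $|v(\xi)|^2\le2Ne^{-\xi^2}$ for $|\xi|>X$. It therefore contributes at most $CNe^{-X^2}$ to the integral in (2.6). Its orthogonal complement has dimension at most $Nj_0$. If $X\le X_0$, the complement contributes at most $Nj_0\le2NX_0^2/X^2$. If $X>X_0$, then $j_0=1$ and it contributes at most $CNX_0^2/X^2$, by (2.10). This proves (2.6).

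Finally, we prove (ii) in both schemes. For a fixed $a$, the function $\ell^je^{\ell/\log M}$ is at most $C_a\log^jM$ on $M^{-a}\le|\xi|\le M^a$. Its integral against $\omega$ over the remaining set is at most $CM^{-ca}$. Use (i) on that set and take $a$ large. ∎

We next construct many elements of $\mathcal P$ that are concentrated near a prescribed frequency. We need an elementary fact. Let $J_0$ be an interval of fixed length, and consider either the system $\cos kb\xi$ or the system $e^{ikb\xi}$, $0\le k\le d$. Its Gram matrix in $L^2(J_0)$ has norm at most $C$ and diagonal entries at least $c$. A fixed proportion of its eigenvalues is therefore bounded below. So the span has a subspace of dimension at least $c(d+1)$ on which
$$\int_{J_0}|q|^2\ge c|q|_*^2. \tag{2.11}$$

**Theorem 2.2** Consider scheme (B) and let $0<\eta\le1/150$. There are $n_0$ and $c>0$, depending on $\eta$, with the following property. If $n\ge n_0$, $N\ge1$ and $\eta\le x\le\max(1/150,c\Lambda)$, then $\mathcal P$ has a subspace $\mathcal V_x$ of dimension at least $cD$ on which
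$$\int_{||\xi|-x|>\eta}|v(\xi)|^2\xi^{-2}\,d\xi\le e^{-cn}\|v\|^2. \tag{2.12}$$

**Proof:** Put
$$K=\lfloor(N-1)/2\rfloor,\qquad r=\lfloor\min(K/4,\epsilon n^2)\rfloor,\qquad R=r+\tfrac12 .$$
The constants in Steps 1 and 2 depend only on $b$. We fix $\epsilon$ small and then $n_0$ large, depending on $\eta$, so that $\sqrt R/n$ is as small as those steps require. Then $R\asymp\Lambda^2$, and it suffices to treat $\eta\le x\le\sqrt R/100$.

*Step 1: an approximation formula.* Define the following entire functions of $s$:
$$F(s)=\exp\{nR(e^{-s/(4R)}-1)\},\qquad L(s,\xi)=\prod_{0<|\rho|\le r}\big(2\cos b\xi-2\cos b\sqrt{s+2\pi i\rho}\big).$$
Here $\rho$ runs over integers. For an entire function $\psi$, put
$$P_\psi(\xi)=\frac1{2\pi i}\int_{-R-2\pi iR}^{-R+2\pi iR}\psi(s)F(s)L(s,\xi)\sum_{j=0}^{n-2}e^{j(s-\xi^2)}\,ds .$$
This is a polynomial of degree at most $n-2$ in $e^{-\xi^2}$ and at most $2r$ in $\cos b\xi$. We claim that, for all real $\xi$,
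$$\big|P_\psi(\xi)-\psi(\xi^2)F(\xi^2)L(\xi^2,\xi)1_{\{\xi^2\le R\}}\big|\le e^{-nR/5+CR^{3/2}}\max_{|s|\le9R}|\psi(s)|. \tag{2.13}$$

Choose $R'\in\{R,R+1\}$ with $|R'-\xi^2|\ge1/2$. Integrate
$$\frac{\psi(s)F(s)L(s,\xi)}{2\pi i\,(1-e^{s-\xi^2})}$$
clockwise around the rectangle $-R\le\operatorname{Re}s\le R'$, $|\operatorname{Im}s|\le2\pi R$. The zeros of $L$ cancel the poles at $\xi^2+2\pi i\rho$, $0<|\rho|\le r$. So the integral equals $\psi(\xi^2)F(\xi^2)L(\xi^2,\xi)1_{\{\xi^2<R'\}}$.

The rectangle lies in $|s|\le9R$, where $|L|\le e^{CR^{3/2}}$. On its boundary $|1-e^{s-\xi^2}|\ge c$; for the horizontal sides this holds because $2\pi R$ is an odd multiple of $\pi$. On those sides $|F|=e^{-nR}$. For $\operatorname{Re}s\ge R$ we have $|F|\le e^{-nR/5}$. This bounds the integral over the right side, and also the residue when $R<\xi^2<R'$. On the left side, truncating the geometric series for $(1-e^{s-\xi^2})^{-1}$ causes an error at most $Ce^{-(n-1)R}$, while $|F|\le e^{0.3nR}$. These bounds prove (2.13).

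*Step 2: a peak at $x$.* Let $0\le\xi\le\sqrt R$. For $1\le\rho\le r$, put $\zeta_\rho=\sqrt{\xi^2+2\pi i\rho}$ and $y_\rho=\operatorname{Im}\zeta_\rho$. Then $y_\rho\ge\pi\rho/|\zeta_\rho|\ge\rho/\sqrt R$. The factors of $L(\xi^2,\xi)$ with indices $\pm\rho$ are conjugate, and
$$2\cos b\zeta-2\cos b\xi=e^{-ib\zeta}(1-e^{ib(\zeta+\xi)})(1-e^{ib(\zeta-\xi)}).$$
Hence $L(\xi^2,\xi)>0$ and
$$\Big|\log L(\xi^2,\xi)-2b\sum_{\rho=1}^ry_\rho\Big|\le4\sum_{\rho\ge1}|\log(1-e^{-b\rho/\sqrt R})|\le C\sqrt R .$$

Put $\Psi(\xi)=\log F(\xi^2)+2b\sum_\rho y_\rho(\xi)$. Then $\Psi(0)\ge0$ and $\Psi'(0)=0$. Moreover,
$$\frac{d^2}{d\xi^2}\log F(\xi^2)=-\frac n2\Big(1-\frac{\xi^2}{2R}\Big)e^{-\xi^2/(4R)},\qquad |\zeta_\rho''|=\frac{2\pi\rho}{|\zeta_\rho|^3}\le\rho^{-1/2}.$$
Since $\sqrt R/n$ is small, it follows that $-n\le\Psi''\le-n/8$ on $[0,\sqrt R]$.

Let $a=-\Psi'(x)$, so that $0\le a\le nx$. The function $\Psi(\xi)+a\xi$ is maximal at $x$, and therefore $\nu=e^{-\Psi(x)-ax}\le1$. Define the even function
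$$\chi(\xi)=\nu\cosh(a\xi)F(\xi^2)L(\xi^2,\xi)1_{\{\xi^2\le R\}}.$$
On $[0,\sqrt R]$,
$$-\tfrac n2(\xi-x)^2-C\sqrt R\le\log\chi(\xi)\le-\tfrac n{16}(\xi-x)^2+C\sqrt R .$$
We may assume $C\sqrt R\le n\eta^2/128$. With $J_0=[x-\eta/8,x+\eta/8]$, we obtain
$$\chi\ge e^{-n\eta^2/64}\ \text{ on }J_0,\qquad \chi\le e^{-n\eta^2/32}\ \text{ where }||\xi|-x|>\eta. \tag{2.14}$$

For an integer $0\le k\le n\sqrt R/(100b)$, take $\psi(s)=\nu\cosh(a\sqrt s)\cos(kb\sqrt s)$ and write $P_k$ for $P_\psi$. We have $|\psi|\le e^{0.06nR}$ on $|s|\le9R$. Thus (2.13) gives
$$\sup_{\mathbb R}|P_k-\chi\cos kb\xi|\le e^{-nR/10}\le e^{-n/20}. \tag{2.15}$$

*Step 3: the subspace.* Let $q=\sum_{k=0}^da_k\cos kb\xi$. If $N\le n^2$, take $d=\lfloor n\sqrt R/(100b)\rfloor$ and $\tilde q=\sum_ka_kP_k$. If $N>n^2$, take $d=K-2r$ and $\tilde q=P_0q$. In both cases $d+1\ge cD$, and $\tilde q$ has degree at most $K$ in $\cos b\xi$. Therefore
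$$v_q=e^{iKb\xi}(1-e^{-\xi^2})\,\tilde q\in\mathcal P .$$
By (2.15), in both cases, $|\tilde q-\chi q|\le Cne^{-n/20}(|q|_*+|q|)$ on $\mathbb R$.

The function $(1-e^{-\xi^2})^2\xi^{-2}$ has bounded periodization. By (2.14), the left side of (2.12) for $v_q$ is at most $Cn^2e^{-n\eta^2/16}|q|_*^2$. Now restrict $q$ to the subspace given by (2.11). On $J_0\subset[\eta/2,n]$ we have $(1-e^{-\xi^2})^2\omega\ge cn^{-5}$. Hence, for large $n$,
$$\|v_q\|^2\ge cn^{-5}e^{-n\eta^2/32}|q|_*^2 .$$
So $q\mapsto v_q$ is injective on this subspace, and its image satisfies (2.12). ∎

Let $\mathcal F$ consist of the functions $(g_{\theta'}-g_\theta)/\operatorname{dist}(\theta,\theta')$ with $\theta\ne\theta'$ in $\Theta$, and the functions $h\cdot\nabla_\theta g_\theta$ with $\theta\in\Theta$ and $|h|=1$. The next result is a quantitative form of identifiability.

**Theorem 2.3** In both schemes, for large $M$, every $\theta\in\Theta$ and every $w\in\mathcal F$, the operator $T(w/g_\theta)$ has at least $cD$ eigenvalues of modulus at least $c$.

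**Proof:** The family $\mathcal F$ is compact for locally uniform convergence on $(0,\infty)$, since difference quotients with merging endpoints accumulate at directional derivatives. By the mean value theorem, $|w|\le C(|\xi|^{-1}+|\xi|)$ on $\mathcal F$. Hence
$$\omega+\phi_1^2|w|\le C\xi^{-2}. \tag{2.16}$$
Every $w\in\mathcal F$ is a nontrivial finite combination of functions $|\xi|^{1-2H}$ and $|\xi|^{1-2H}\log|\xi|$ with $0<H<1$. So $w$ vanishes identically on no interval.

Nor does $[\phi_1^2w]$ vanish identically on $(0,p)$. Indeed, its terms with $l\ne0$ sum to a $C^1$ function near $0$, so vanishing would make $w'$ bounded near $0+$. But $w'$ is a combination of functions $\xi^{-2H}$ and $\xi^{-2H}\log\xi$, so it would be zero. Then $w$ would be a nonzero constant, which contradicts $[\phi_1^2]>0$.

By compactness and (2.16), there are $\eta,c>0$ such that every $w\in\mathcal F$ has two properties:

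(a) $|w|\ge c$ on some interval $[x-\eta,x+\eta]$ with $2\eta\le x\le1/150$;

(b) $|[\phi_1^2w]|\ge c$ on some interval $J$ from a fixed finite list of closed subintervals of $(0,p)$.

By the min-max principle, it suffices to find a subspace of dimension at least $cD$ on which $\pm\int\phi_1^2w|v|^2\ge c\|v\|^2$, with a fixed sign. In scheme (B) with $n$ larger than a constant, $\mathcal V_x$ is such a subspace, by (a), (2.12) and (2.16).

In the remaining cases $n$ is bounded and $D\asymp N\asymp M$. Let $J_0$ be the middle half of the interval $J$ in (b). Given $\epsilon>0$, the Weierstrass theorem provides a fixed polynomial $\chi$ in $e^{ib\xi}$ such that $|\chi|\ge1$ on $J_0$ and $|\chi|\le\epsilon|\sin(b\xi/2)|$ on $[0,p]\setminus J$. Take $v=\chi q$, where $q$ is a polynomial in $e^{ib\xi}$ of degree at most $N/2$ from the subspace in (2.11). Then $v\in\mathcal P$ for large $N$. Since $[\xi^{-2}]$ is a constant multiple of $\sin^{-2}(b\xi/2)$,
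$$\int_{[0,p]\setminus J}|v|^2\,[\omega+\phi_1^2|w|]\le C\epsilon^2|q|_*^2\le C\epsilon^2\int_J|v|^2 .$$
On $J$, the function $[\omega]$ is bounded and (b) holds. A small $\epsilon$ gives the required inequality. ∎

Let $I=I(\theta)$ be the Fisher information matrix of the observations, and put $f_h=h\cdot\nabla_\theta\log g_\theta$. By (2.1), $\Sigma_\theta^{-1/2}(h\cdot\nabla\Sigma_\theta)\Sigma_\theta^{-1/2}$ is the matrix of $T(f_h)$ in an orthonormal basis of $\mathcal P$. Thus
$$h^\top Ih=\tfrac12\|T(f_h)\|_2^2. \tag{2.17}$$
Put $d_j=H_j-H_1$ and introduce the linear coordinates
$$\alpha_j=\frac{h_{m+j}}{\sigma_j^2}+\frac{\gamma'(H_j)}{\gamma(H_j)}h_j,\qquad \beta_j=-2h_j .$$
For $X,Y\ge1$, define
$$E_h(Y)=\sum_{j=1}^mY^{-4d_j}\{(\alpha_j+\beta_j\log Y)^2+\beta_j^2\},\qquad Q_h(X)=\int_1^{2X}E_h(Y)\,dY .$$

**Theorem 2.4** In both schemes, for large $M$ and all $h\in\mathbb R^{2m}$,
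$$h^\top Ih\asymp\frac{nN}{\Lambda}\int_0^\Lambda f_h(\xi)^2\,d\xi\asymp D\,Q_h(\Lambda).$$
In particular, $h^\top Ih\ge cD|h|^2$.

**Proof:** On $[1/2,\infty)$, the function $f_h$ equals
$$\sum_j\sigma_j^2\gamma(H_j)\,\xi^{-2d_j}(\alpha_j+\beta_j\log\xi)$$
times a factor $\asymp1$. The $2m$ functions $y^{-2d_j}$, $y^{-2d_j}\log y$ are linearly independent on $[1/2,1]$. Substituting $\xi=Yy$, we find that the mean and the maximum of $f_h^2$ on $[Y/2,Y]$ are both $\asymp E_h(Y)$.

Also $|f_h|\le C|h|\ell$, $E_h(1)\asymp|h|^2$, and $E_h(Y')\asymp E_h(Y)$ for $Y\le Y'\le2Y$. A dyadic decomposition gives
$$\int_0^Xf_h^2\asymp Q_h(X)\asymp Q_h(2X),\qquad Q_h(X)\ge c\big(|h|^2+XE_h(X)\big). \tag{2.18}$$

*Upper bound.* In scheme (A), use (2.4) and $\kappa\le CN\omega$. In scheme (B), note that $E_h(2^kY)\le C(1+k)^2E_h(Y)$. Split the integral in (2.4) at $|\xi|=1/D$ and at $|\xi|=2^k\Lambda$, $k\ge0$. By (2.5), (2.6) and (2.18),
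$$\int f_h^2\kappa\le C|h|^2\ell(D)^2+CD\int_0^\Lambda f_h^2+CM\sum_{k\ge0}4^{-k}(1+k)^2E_h(\Lambda)\le CDQ_h(\Lambda).$$

*Lower bound.* Theorem 2.3 gives $\|T(f_h)\|_2^2\ge cD|h|^2$, which suffices when $\Lambda$ is bounded. For large $\Lambda$, apply Theorem 2.2 with $\eta=1/150$ at the integers $x=1,\dots,x_*$, where $x_*=\lfloor c\Lambda\rfloor\le n$. By (2.12) and (2.16), unit vectors from two different spaces $\mathcal V_x$ have inner product of modulus at most $Ce^{-cn}$. Hence the sum of the orthogonal projections onto these spaces has norm at most $C$.

We have $|f_h'(\xi)|\le C|h|\ell(\xi)/\xi$ for $\xi>0$, and $e^{-cn}\le C/x$. Using (2.12) and (2.16) again, we get
$$|\langle T(f_h)v,v\rangle-f_h(\xi)|\le C|h|\ell(x)/x$$
for unit vectors $v\in\mathcal V_x$ and $x\le\xi\le x+1$. The right side is square summable in $x$. Summing over orthonormal bases of the spaces $\mathcal V_x$, we obtain
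$$\|T(f_h)\|_2^2\ge c\sum_x\sum_v\langle T(f_h)v,v\rangle^2\ge cD\int_1^{x_*+1}f_h^2-CD|h|^2 .$$
Add a large multiple of the inequality $\|T(f_h)\|_2^2\ge cD|h|^2$ and use (2.18). ∎

## 3 Estimation of $H_1,\dots,H_m$ and $\sigma_1^2,\dots,\sigma_m^2$ when all are unknown

Let $U\in\mathbb R^M$ be the vector of observations. Let $\hat\theta$ be any measurable maximizer over $\Theta$ of the log-likelihood
$$\mathcal L(\theta)=-\tfrac12\log\det\Sigma_\theta-\tfrac12U^\top\Sigma_\theta^{-1}U .$$
For a coordinate $\vartheta$ of $\theta$, let $\operatorname{se}(\vartheta)$ be the square root of the corresponding diagonal entry of $I(\theta)^{-1}$.

**Theorem 3.1** Let the true value $\theta$ be an interior point of $\Theta\cap\Theta_m$. Let $N\to\infty$ in scheme (A), or let $nN\to\infty$ in any manner in scheme (B).

(i) Almost surely, $\hat\theta$ has the correct number of components for all large $M$, and $\hat\theta\to\theta$.

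(ii) The vector $I^{1/2}(\hat\theta-\theta)$ converges in law to the standard normal distribution on $\mathbb R^{2m}$. In particular, $(\hat\vartheta-\vartheta)/\operatorname{se}(\vartheta)\to N(0,1)$ in law for each coordinate $\vartheta$.

(iii) Up to constant factors, which may depend on $\theta$, the standard errors are as follows.

| $d_j=H_j-H_1$ | $\operatorname{se}(H_j)$ | $\operatorname{se}(\sigma_j^2)$ |
|---|---|---|
| $0\le d_j<1/4$ | $M^{-1/2}\Lambda^{2d_j}$ | $M^{-1/2}\Lambda^{2d_j}(1+\log\Lambda)$ |
| $d_j=1/4$ | $M^{-1/2}\Lambda^{1/2}(1+\log\Lambda)^{-3/2}$ | $M^{-1/2}\Lambda^{1/2}(1+\log\Lambda)^{-1/2}$ |
| $d_j>1/4$ | $M^{-1/2}\Lambda^{1/2}$ | $M^{-1/2}\Lambda^{1/2}$ |

(iv) Let $\varrho\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every estimator $\tilde\vartheta$ of a coordinate $\vartheta$ satisfies
$$\lim_{a\to\infty}\liminf_{M\to\infty}\ \sup_{|I^{1/2}(\theta'-\theta)|\le a}E_{\theta'}\,\varrho\Big(\frac{\tilde\vartheta-\vartheta'}{\operatorname{se}(\vartheta)}\Big)\ge\frac1{\sqrt{2\pi}}\int\varrho(x)e^{-x^2/2}\,dx,$$
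where $\vartheta'$ is the same coordinate of $\theta'$. Equality holds for $\hat\vartheta$.

**Proof:** *Step 1: consistency.* The vector $Z=\Sigma_\theta^{-1/2}U$ is standard normal. The event $\mathcal E=\{|Z|^2\le2M\}$ has probability at least $1-e^{-cM}$. Theorem 2.1(i), applied at any $\theta'\in\Theta$, gives $\Sigma_\theta\le CM^C\Sigma_{\theta'}$. By Theorem 2.1(ii), on $\mathcal E$,
$$|\nabla\mathcal L(\theta')|\le C\log M\,(M+U^\top\Sigma_{\theta'}^{-1}U)\le M^C. \tag{3.1}$$

Let $b_i$ be the eigenvalues of $T(g_{\theta'}/g_\theta-1)$. The Hellinger affinity of the two Gaussian laws is
$$\mathcal A(\theta')=E_\theta\,e^{(\mathcal L(\theta')-\mathcal L(\theta))/2}=\prod_i\Big(\frac{2\sqrt{1+b_i}}{2+b_i}\Big)^{1/2}\le\exp\Big\{-c\sum_i\min(1,b_i^2)\Big\}. \tag{3.2}$$
By (3.1), any set $\Theta'\subset\Theta$ contains a deterministic net of at most $M^C$ points such that, on $\mathcal E$, passing to the nearest net point changes $\mathcal L$ by at most $1$. Since $\mathcal L(\hat\theta)\ge\mathcal L(\theta)$, Markov's inequality yields
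$$P_\theta(\hat\theta\in\Theta')\le e^{-cM}+M^C\sup_{\Theta'}\mathcal A. \tag{3.3}$$

By Theorem 2.3, $\mathcal A(\theta')\le\exp\{-cD\operatorname{dist}(\theta,\theta')^2\}$. Put $\varepsilon=D^{-1/2}\log M$. Since $\Lambda^3\le nN$, we have $D\ge M^{2/3}$, and so $\varepsilon\to0$. There is thus a number $M_0(\Theta)$ such that
$$\sup_{\theta\in\Theta}P_\theta\big(\operatorname{dist}(\hat\theta,\theta)>\varepsilon\big)\le M^{-3},\qquad M\ge M_0(\Theta). \tag{3.4}$$
The bound is summable over all pairs $(n,N)$, and the Borel–Cantelli lemma proves (i).

*Step 2: localization.* Let $\mathcal H=\{h:h^\top Ih\le\log^2M\}$. By Theorem 2.4, $|h|\le C\varepsilon$ on $\mathcal H$. For $|h|\le C\varepsilon$, put
$$A_h=T(f_h),\qquad B_h=T(g_{\theta+h}/g_\theta-1).$$
We identify these operators with real symmetric matrices in the basis used for (2.17). Then $\mathrm{Id}+B_h=\Sigma_\theta^{-1/2}\Sigma_{\theta+h}\Sigma_\theta^{-1/2}$.

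The parameter derivatives of $g_{\theta+h}$ of order $j\le2$ are bounded by $C\ell^je^{2|h|\ell}g_\theta$. Taylor's formula and Theorem 2.1(ii) give
$$\|A_h\|+\|B_h\|\le C\varepsilon\log M\le CM^{-1/3}\log^2M, \tag{3.5}$$
$$\|B_h-A_h\|_2\le C\sqrt M\,\varepsilon^2\log^2M\le CM^{-1/6}\log^4M. \tag{3.6}$$
Hence (3.2) and (2.17) imply $\mathcal A(\theta+h)\le C\exp(-c\,h^\top Ih)$. Apply (3.3) to the points $\theta+h$ with $|h|\le\varepsilon$ and $h\notin\mathcal H$. Together with (3.4), this shows that $\hat\theta\in\theta+\mathcal H$ with probability tending to one.

*Step 3: expansion of the likelihood.* Put $S_h=B_h(\mathrm{Id}+B_h)^{-1}$. Then
$$\mathcal L(\theta+h)-\mathcal L(\theta)=\tfrac12(Z^\top S_hZ-\operatorname{tr}S_h)+\tfrac12\big(\operatorname{tr}S_h-\log\det(\mathrm{Id}+B_h)\big).$$
On $\mathcal H$ we have $\|B_h\|_2\le C\log M$. By (3.5) and (3.6), the second term is
$$-\tfrac14\|B_h\|_2^2+O(\|B_h\|\,\|B_h\|_2^2)=-\tfrac12h^\top Ih+o(1)$$
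uniformly on $\mathcal H$. The same bounds give $\|S_h-A_h\|_2\le M^{-1/7}$ for large $M$. Also $\frac12(Z^\top A_hZ-\operatorname{tr}A_h)=h\cdot\nabla\mathcal L(\theta)$.

For a symmetric matrix $S$ and $x\ge1$, the standard bound for weighted sums of chi-square variables is
$$P(|Z^\top SZ-\operatorname{tr}S|>x\|S\|_2)\le2e^{-cx}.$$
Use it with $S=S_h-A_h$ and $x=\log^2M$ on a sufficiently fine net of $M^C$ points in $\mathcal H$. Extend to all of $\mathcal H$ by (3.1) and $\|I\|\le M^C$. With $\Delta=I^{-1/2}\nabla\mathcal L(\theta)$, we obtain
$$\sup_{|a|\le\log M}\Big|\mathcal L(\theta+I^{-1/2}a)-\mathcal L(\theta)-a\cdot\Delta+\tfrac12|a|^2\Big|\to0\quad\text{in probability}. \tag{3.7}$$

For a unit vector $a$, the variable $a\cdot\Delta$ is a centered weighted sum of independent $\chi^2_1$ variables. Its variance is one, and its largest weight tends to zero by (3.5). By Lyapunov's theorem and the Cramér–Wold device, $\Delta$ is asymptotically standard normal. Comparing (3.7) at $a=I^{1/2}(\hat\theta-\theta)$ and at $a=\Delta$ gives
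$$I^{1/2}(\hat\theta-\theta)=\Delta+o_P(1). \tag{3.8}$$
The ratio $(\hat\vartheta-\vartheta)/\operatorname{se}(\vartheta)$ is the inner product of this vector with a deterministic unit vector. This proves (ii).

*Step 4: rates.* By Theorem 2.4, $h^\top Ih$ is comparable to a sum of $m$ quadratic forms in the separate pairs $(\alpha_j,\beta_j)$. Integration shows that the $j$-th form is comparable to
$$\begin{cases}M\Lambda^{-4d_j}\{(\alpha_j+\beta_j\log\Lambda)^2+\beta_j^2\},&d_j<1/4,\\ D\{\ell(\Lambda)\alpha_j^2+\ell(\Lambda)^3\beta_j^2\},&d_j=1/4,\\ D\{\alpha_j^2+\beta_j^2\},&d_j>1/4.\end{cases}$$
Now $(I^{-1})_{ii}=\sup_{h\ne0}h_i^2/(h^\top Ih)$, and
$$h_j=-\frac{\beta_j}2,\qquad h_{m+j}=\sigma_j^2\Big(\alpha_j+\frac{\gamma'(H_j)}{2\gamma(H_j)}\beta_j\Big).$$
Taking the supremum in each of the three cases gives (iii).

*Step 5: optimality.* By (3.7), the experiments with local parameter $a=I^{1/2}(\theta'-\theta)$ are locally asymptotically normal with identity information. This remains true after a deterministic rotation that makes $(\vartheta'-\vartheta)/\operatorname{se}(\vartheta)$ the first coordinate of $a$. The Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) says that, in such experiments, the local asymptotic maximal risk for this coordinate is at least the expected loss of a standard normal variable. This is the inequality in (iv).

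By (3.8) and Le Cam's third lemma, $I^{1/2}(\hat\theta-\theta')$ is asymptotically standard normal under $\theta'$ along every bounded sequence of local parameters. This gives equality for $\hat\vartheta$. ∎

**Remark 3.1** No compact set has to be known in advance. Choose increasing sets $\Theta^{(i)}$ of the above kind whose interiors cover $\bigcup_m\Theta_m$. Maximize the likelihood over $\Theta^{(i)}$, where $i\le M$ is the largest index with $M_0(\Theta^{(i)})\le M$. By (3.4), this estimator is strongly consistent at every $\theta$. It is therefore eventually a maximizer over a fixed $\Theta^{(i_0)}$ with $\theta$ in its interior, and Theorem 3.1 applies to it. We have not computed the numbers $M_0$.

**Remark 3.2** The theorem concerns exact observations with fixed spacings. The gain from additional times uses large cancellations between observations, and we make no claim for data with measurement error.

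## 4 Estimation when the times are fixed or there is only one site

In these two cases the limiting covariance matrix has a closed form. For scheme (A), let $\Phi(\lambda)$ be the $n\times n$ matrix with entries $[\phi_j\phi_{j'}g_\theta](\lambda)$.

**Theorem 4.1** Let $\theta$ be as in Theorem 3.1.

(i) In scheme (A), $\sqrt N(\hat\theta-\theta)\to N(0,\mathcal I^{-1})$ in law, where
$$\mathcal I_{kl}=\frac1{2p}\int_0^p\operatorname{tr}\big(\Phi^{-1}\,\partial_{\theta_k}\Phi\;\Phi^{-1}\,\partial_{\theta_l}\Phi\big)\,d\lambda .$$

(ii) In scheme (B) with $N=1$, $\sqrt n(\hat\theta-\theta)\to N(0,\mathcal J^{-1})$ in law, where
$$h^\top\mathcal Jh=\frac1{2\pi}\int_0^1f_h\big(\sqrt{-\log z}\big)^2\frac{dz}{\sqrt{z(1-z)}} .$$

**Proof:** It suffices to show that $I/N\to\mathcal I$ and $I/n\to\mathcal J$, respectively. The limits are then positive definite by Theorem 2.4.

(i) Let $\Pi_{k,l}$ be the projection in $L^2(\omega)$ onto the span of the functions $(\phi_j/\phi_1)e^{i\nu b\xi}$, $k\le\nu\le l$. Let $\Pi$ be its strong limit as $k\to-\infty$ and $l\to\infty$. Gram–Schmidt orthogonalization, site by site, gives an orthonormal basis $e^{ikb\xi}v_{k,j}$ of $\mathcal P$. Here $v_{k,j}$ is the normalized residual of $\phi_j/\phi_1$ after projection onto the span of the range of $\Pi_{-k,-1}$ and the functions $\phi_{j'}/\phi_1$, $j'<j$.

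These spaces increase with $k$, and the norms of the residuals are bounded below because $|v|_*\le C\|v\|$. So $v_{k,j}$ converges to a limit $v_{\infty,j}$. For bounded $f$,
$$\frac1N\|T(f)\|_2^2=\frac1N\sum_{k=0}^{N-1}\sum_j\|\Pi_{-k,N-1-k}(fv_{k,j})\|^2\to\sum_j\|\Pi(fv_{\infty,j})\|^2 .$$

A function $v$ is orthogonal to the range of $\Pi$ exactly when $[v\omega\phi_j/\phi_1]=0$ a.e. for all $j$. Thus $\Pi$ acts on each coset $\lambda+p\mathbb Z$ as the $\omega$-weighted projection onto the span of the $n$ sequences $\phi_j/\phi_1$. The functions $e^{ikb\xi}v_{\infty,j}$, $k\in\mathbb Z$, are orthonormal. Hence the $\sqrt p\,v_{\infty,j}$ form an orthonormal basis of that span for a.e. $\lambda$. The limit above therefore equals
$$\frac1p\int_0^p\operatorname{tr}\{(\Phi^{-1}\Phi_f)^2\}\,d\lambda,$$
where $\Phi_f$ has entries $[f\phi_j\phi_{j'}g_\theta]$.

The proof of Theorem 2.1 shows that $\Phi\ge c\,\mathrm{Id}$, so the integrand is at most $\operatorname{tr}(\Phi^{-1}\Phi_{f^2})\le C[f^2\omega]$. Also $N^{-1}\|T(f)\|_2^2\le C\int f^2\omega$ by (2.4). The convergence therefore extends to $f\in L^2(\omega)$, and we take $f=f_h$.

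(ii) Here $\mathcal P$ consists of the polynomials of degree less than $n$ in $z=e^{-\xi^2}$. The image of $\omega\,d\xi$ has a positive density on $(0,1)$. For such a measure, the theorem of Rakhmanov (1983) states that the diagonal and off-diagonal entries of the Jacobi matrix tend to $1/2$ and $1/4$.

If $f$ is a polynomial in $z$, then $T(f)$ is a band matrix whose entries converge along diagonals to the Fourier coefficients of $f((1+\cos t)/2)$. Hence $n^{-1}\|T(f)\|_2^2$ tends to the integral of $f^2$ against the arcsine law on $[0,1]$. By uniform approximation, the same holds for continuous $f$. By (2.5) and (2.6), $n^{-1}\int\ell^3\kappa\le C$. We may therefore pass to $f=f_h$ by a continuous cutoff and (2.4). ∎

**Remark 4.1** The normal limit for the moment estimator $\tilde H_1$ in Theorem 3.1 of Prakasa Rao (2025) is stated for all $H_1\ne H_2$, but its proof uses $H_1,H_2<3/4$. That restriction cannot be removed. In this remark the two indices are not ordered.

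Let $V_j=N^{-1}\sum_ku(t_j,k\delta)^2$ and $Y_j=t_j^{-1-H_2}V_j$. The estimator solves
$$\varphi(\tilde H_1)=\frac{Y_2-Y_1}{Y_3-Y_1},\qquad \varphi(H)=\frac{t_2^{H-H_2}-t_1^{H-H_2}}{t_3^{H-H_2}-t_1^{H-H_2}} .$$
If $\sqrt N(\tilde H_1-H_1)$ were tight, so would be the centered quadratic form
$$\sqrt N\{Y_2-Y_1-\varphi(H_1)(Y_3-Y_1)\}=\sqrt N\sum_ja_jV_j .$$
The nonzero vector $(a_j)$ is orthogonal to $(t_j^{1+H_1})$ and $(t_j^{1+H_2})$. Since generalized Vandermonde determinants do not vanish, $\sum_ja_jt_j^2\ne0$.

Suppose $H=\max(H_1,H_2)\ge3/4$. The singularity at $\xi=0$ in (2.1) shows that the covariance at lag $k$ is $R_{jj'}(k)\sim ct_jt_{j'}|k|^{2H-2}$. The variance of the quadratic form is
$$2\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\sum_{j,j'}a_ja_{j'}R_{jj'}(k)^2 .$$
The inner sum is asymptotic to $c^2(\sum_ja_jt_j^2)^2|k|^{4H-4}$, so the variance tends to infinity. The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. The Paley–Zygmund inequality then contradicts tightness. On the same data, Theorem 4.1(i) gives a normal limit at the rate $N^{-1/2}$ for all four parameters.
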